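# Sparse Plus Low Rank Matrix Decomposition: The Sharp Recovery Threshold for Randomly Located Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many randomly located outliers can be corrected by the exact, rank- and cardinality-constrained formulation of Sparse Plus Low Rank decomposition. An $n\times n$ matrix of rank $r$ has $r(2n-r)$ degrees of freedom, so this formulation cannot correct more than $(n-r)^2$ outliers. We prove that this count is asymptotically attained.

Without noise, and for $\log n\ll r\le(1-\varepsilon)n$, a generic rank-$r$ matrix is recovered exactly from $(1+\varepsilon)r(2n-r)$ clean entries in unknown random positions. The outlier values are arbitrary, provided they are chosen independently of the low-rank matrix.

With noise, we treat rank $\rho n$, Gaussian factors, and i.i.d. outliers with bounded density and finite variance. The noise level $\sigma$ lies between $\exp(-n^{1/8})$ and a small constant. If the outlier fraction is below $(1-\rho)^2$, the Frobenius-regularized formulation, given the true rank and number of outliers, estimates 99% of the entries to within $O(\sigma)$, with constants independent of $n$. If the fraction is above $(1-\rho)^2$ and the noise is Gaussian, every estimator makes a constant error on a constant fraction of the entries. These results concern global optima and do not give a polynomial-time algorithm.

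**Keywords:** Robust PCA; Phase Transition; Matrix Completion; Noise Sensitivity; Identifiability

## 1 Introduction

Sparse Plus Low Rank (SLR) decomposition seeks to separate a data matrix $D\in\mathbb R^{n\times n}$ into a low-rank signal and a matrix of gross errors. Bertsimas, Cory-Wright and Johnson (2023) advocate keeping both discrete constraints and solving

$$
\min_{X,Y\in\mathbb R^{n\times n}}\ \|D-X-Y\|_F^2+\lambda\|X\|_F^2+\mu\|Y\|_F^2\quad\text{s.t.}\quad \operatorname{Rank}(X)\le k_0,\ \ \|Y\|_0\le k_1. \tag{1}
$$

They motivate this formulation by the expectation that it needs less data than its tractable substitutes, and they cite special cases in support. They do not determine how much data it needs. Moreover, the standard recovery theorems do not cover the regime of their main comparison, where $k_0/n$ and $k_1/n^2$ are constants between $0.05$ and $0.2$.

We answer this question in the model

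$$
D=L+S+\Xi,\qquad L=UV^\top/\sqrt r,\qquad U,V\in\mathbb R^{n\times r}.
$$

Each entry belongs to the *clean set* $\Omega$ independently with probability $p$. The outlier matrix $S$ vanishes on $\Omega$, and $\Xi$ is dense noise. The set $\Omega$ is not observed. We always take $k_0=r$ and $k_1=\|S\|_0$, and we write

$$d_r=r(2n-r)=n^2-(n-r)^2 .$$

**Theorem 1 (Exact recovery).** *Fix $\varepsilon\in(0,1)$, and suppose that $r/\log n\to\infty$ and $r\le(1-\varepsilon)n$. Let $S$ be any random matrix that vanishes on $\Omega$. Let $(U,V)$ have a Lebesgue density and be independent of $(\Omega,S)$. Take $\Xi=0$ and $\lambda=\mu=0$.*

*(a) If $p\ge(1+\varepsilon)d_r/n^2$, then with high probability $(L,S)$ is the only optimal solution of Problem (1).*

*(b) If $\|S\|_0>(n-r)^2$, then almost surely Problem (1) has infinitely many optimal solutions. This happens with high probability when $p\le(1-\varepsilon)d_r/n^2$ and $S$ has no zeros outside $\Omega$.*

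**Theorem 2 (Recovery under noise).** *Fix $\rho,p\in(0,1)$ and let $r=\lfloor\rho n\rfloor$. Let $U,V$ have standard Gaussian entries. Let the entries of $S$ outside $\Omega$ be drawn from a fixed law with bounded density and finite variance. All of these draws are independent of each other and of $\Omega$.*

*(a) Suppose that $1-p<(1-\rho)^2$. For every $\eta\in(0,1)$ there are constants $a,C,\sigma_0>0$, independent of $n$, with the following property. Let $\sigma=\sigma_n\in[\exp(-n^{1/8}),\sigma_0]$, $\lambda=a\sigma^2$ and $0\le\mu\le\sigma^2$. With high probability, for every $\Xi$ with $\|\Xi\|_F\le2\sigma n$, every optimal solution of Problem (1) satisfies*

$$
\#\{(i,j):|X_{ij}-L_{ij}|>C\sigma\}\le\eta n^2\qquad\text{and}\qquad\|X-L\|_F^2\le\eta\|L\|_F^2 .
$$

*(b) Suppose that $1-p>(1-\rho)^2$, and let $\Xi$ be independent of the rest with i.i.d. $N(0,\sigma^2)$ entries, where $\sigma\in[\exp(-n^{1/8}),1]$. There is $c>0$, independent of $n$ and $\sigma$, such that every estimator errs by more than $c$ on at least $cn^2$ entries of $L$ with high probability. This holds even if the estimator is given $\Omega$.*

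Thus hiding the locations of the outliers costs nothing, to first order, in the number of clean entries needed. At rank $0.2n$, Problem (1) corrects any outlier fraction below 64%, and in the setting of Theorem 2 no method corrects a larger one.

### 1.1 Contribution and Structure

The proofs have three main components.

- First, we show in Section 3 that the outlier values are irrelevant to noiseless recovery. It suffices that the clean set passes a linear-algebraic test at rank $r+1$.
- Second, we show in Sections 4 and 5 that a random clean set passes this test as soon as the parameter count allows, up to a factor $1+\varepsilon$. The proof also controls the spectrum of the sampled Jacobian.
- Third, we turn this spectral bound into a global stability theorem in Section 6, with constants independent of $n$. The regularization in Problem (1) supplies the norm bound that this step needs.

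**Notation.** We put $N=n^2$. We write $s_j(M)$ for the $j$th largest singular value of $M$, $\|M\|$ for its spectral norm, and $M_{\mathcal A}$ for its restriction to an index set $\mathcal A$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The constants $c,C>0$ may change between occurrences. They may depend on the fixed parameters of a statement, but never on $n$ or on the noise level.

## 2 Literature Review and Preliminaries

In this section, we place our theorems among earlier results and collect the facts used in the proofs.

### 2.1 Literature Review

#### 2.1.1 Tractable Methods

Chandrasekaran et al. (2011) and Candès et al. (2011) proved exact recovery for convex relaxations under incoherence. With random outlier signs, Ganesh et al. (2010) allowed any constant outlier fraction below one. Chen et al. (2013) reached a clean fraction of order $\sqrt{r\log^6 n/n}$ at bounded incoherence. Guarantees for nonconvex approaches include Netrapalli et al. (2014), Yi et al. (2016) and Gong et al. (2026). None of these reaches the parameter count. Theorem 1 requires a clean fraction of only about $2r/n$ when $r=o(n)$, and it remains sharp at proportional rank.

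#### 2.1.2 Parameter Counting

Valiant (1977) observed that changing $(n-r)^2$ entries reduces any matrix to rank $r$. Kabashima et al. (2016) studied counting bounds for robust PCA at proportional rank by nonrigorous methods from statistical physics.

Such bounds are known to be attained in other problems when the measurements have a continuous law. Wu and Verdú (2012) proved this for compressed sensing, including stability under noise. Riegler et al. (2015) proved it for low-rank matrices. We borrow their strategy of comparing covering numbers with small-ball probabilities. Our measurements are matrix entries, so the small-ball estimates must come from the signal itself.

#### 2.1.3 Completion and Rigidity

Singer and Cucuringu (2010) and Király et al. (2015) developed the Jacobian test for generic matrix completion. For the related rigidity problem on random graphs, Lew et al. (2023) found the sharp threshold in fixed dimension. Krivelevich et al. (2023) conjectured that the parameter count is decisive in high dimension, and Peled and Peleg (2024) proved this in dimension $o(\sqrt n)$. In those problems the reliable observations are known and there is no noise.

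We use three further ideas from earlier work. Tracking the undetermined entries follows Lew et al. (2023). Obtaining global uniqueness from local uniqueness in the next dimension appears in Jordán (2017) and Casarotti and Mella (2023). Combining symmetry with a conservation law is the method by which Kudekar et al. (2017) showed that Reed–Muller codes achieve erasure capacity.

### 2.2 The Jacobian and Spanning Sets

Let $u_i,v_j$ be the rows of $U,V$. Let $J$ be the $N\times 2nr$ Jacobian of $(U,V)\mapsto UV^\top/\sqrt r$. Its rows $a_e$ are indexed by entries $e=(i,j)$, and $J_{\mathcal A}$ consists of the rows in $\mathcal A$. We have

$$
(JJ^\top)_{(i,j),(i',j')}=\tfrac1r\big(\mathbb 1\{i=i'\}\langle v_j,v_{j'}\rangle+\mathbb 1\{j=j'\}\langle u_i,u_{i'}\rangle\big). \tag{2}
$$

The matrix $J$ is linear in $(U,V)$, and $\|J\|^2\le(\|U\|_F^2+\|V\|_F^2)/r$. When $U,V$ have full column rank, the range of $J$ is the $d_r$-dimensional tangent space

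$$
T(U,V)=\{UA^\top+BV^\top\}=\{\Delta:\ x^\top\Delta y=0\text{ whenever }U^\top x=0,\ V^\top y=0\}.
$$

By (2), the nonzero eigenvalues of $JJ^\top$ are at least $\min\{s_r(U),s_r(V)\}^2/r$.

Let $\operatorname{rk}_r(\mathcal A)$ be the maximum rank of $J_{\mathcal A}$. It is attained for almost every $(U,V)$. We call $\mathcal A$ **$r$-spanning** if $\operatorname{rk}_r(\mathcal A)=d_r$. Equivalently, for almost every $(U,V)$, no nonzero matrix in $T(U,V)$ vanishes on $\mathcal A$.

### 2.3 Standard Tools

We use the Chernoff, Gaussian Poincaré and Efron–Stein inequalities (Boucheron et al., 2013), together with the following facts.

- **(F1)** For $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** If $\Gamma$ is a $j\times j$ standard Gaussian matrix and $1\le\ell\le j/2$, then $\mathbb P(s_{j-\ell}(\Gamma)\le x\ell/\sqrt j)\le(Cx)^{\ell^2}$ (Szarek, 1991).
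- **(F3)** For $\delta\le1$, the rank-$r$ orthogonal projectors on $\mathbb R^n$ have a $\delta$-net in spectral norm of size $(C/\delta)^{r(n-r)}$ (Szarek, 1982).
- **(F4)** A list of $m$ real quadratic polynomials in $k\le m$ variables has at most $(Cm/k)^k$ sign patterns (Warren, 1968; Pollack and Roy, 1993).
- **(F5)** A ball of radius $\delta n$ in $\mathbb R^k$ has volume at most $\delta^ke^{\pi N}$. This follows from $\int e^{-\pi\|x\|^2}dx=1$.

## 3 Uniqueness for a Fixed Outlier Matrix

In this section, we reduce noiseless recovery to a property of the zero pattern of $S$.

**Proposition 3.** *Let $r<n$, and fix $S$ whose zero set $\mathcal Z$ is $(r+1)$-spanning. For almost every $(U,V)$, the pair $(L,S)$ is the only solution of*

$$X+Y=L+S,\qquad \operatorname{Rank}(X)\le r,\qquad \|Y\|_0\le\|S\|_0 .$$

We first derive two consequences of the hypothesis.

**Lemma 4.** *If $\mathcal Z$ is $(r+1)$-spanning, then $\mathcal Z\setminus\{e\}$ is $r$-spanning for every entry $e$.*

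*Proof.* Suppose not. Then every tangent space at rank $r$ contains a nonzero matrix that vanishes on $\mathcal Z\setminus\{e\}$. Take generic $U',V'\in\mathbb R^{n\times(r+1)}$. The matrices in $T(U',V')$ that vanish on $\mathcal Z\setminus\{e\}$ form a space of dimension at most one. Hence a single $\Delta\ne0$ belongs to $T(U,V)$ whenever $U,V$ span $r$-dimensional subspaces of the column spaces of $U',V'$.

Given any $x,y\in\mathbb R^n$, we can choose these subspaces orthogonal to $x$ and $y$, respectively. Thus $x^\top\Delta y=0$ for all $x,y$, a contradiction. ∎

**Lemma 5.** *If $\mathcal Z$ is $(r+1)$-spanning, then for almost every $(U,V)$ the only matrix of rank at most $r$ that agrees with $L$ on $\mathcal Z$ is $L$.*

*Proof.* Draw independent standard Gaussian $U',V'\in\mathbb R^{n\times(r+1)}$ and $x,y\in\mathbb R^{r+1}$. Set

$$
L'=U'V'^\top,\qquad G=U'xy^\top V'^\top/(y^\top x),\qquad L=L'-G .
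$$

The matrix $I-xy^\top/(y^\top x)$ has rank $r$. Given $x,y$, the matrix $L$ therefore has $n\times r$ factors with an everywhere positive density. It suffices to prove uniqueness almost surely for this $L$.

The complex matrices of rank at most $r+1$ form an irreducible variety. By hypothesis, restriction to $\mathcal Z$ preserves its dimension. Hence, almost surely, only finitely many matrices of rank at most $r+1$ agree with $L'$ on $\mathcal Z$. None of them has rank at most $r$, because $d_r<d_{r+1}$. This finite list does not depend on $x,y$.

Suppose that $X$ has rank at most $r$ and agrees with $L$ on $\mathcal Z$. Then $X'=X+G$ is on the list, and taking a Schur complement gives

$$
\operatorname{Rank}\begin{pmatrix}X'&U'x\\ y^\top V'^\top&y^\top x\end{pmatrix}\le r+1. \tag{3}
$$

Fix a list member $X'$ for which (3) has positive probability. Since (3) is a polynomial condition, it then holds for all $x,y$. Taking $y=0$, and then $x=0$, shows that $X'=U'MV'^\top$ with $M$ invertible. Now (3) says that $y^\top x=y^\top M^{-1}x$ for all $x,y$, so $M=I$. Thus almost surely $X'=L'$, which gives $X=L$. ∎

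*Proof of Proposition 3.* Any solution $Y$ vanishes on a set $\mathcal A$ with $|\mathcal A|=|\mathcal Z|$. Lemma 5 handles $\mathcal A=\mathcal Z$. Suppose that some fixed $\mathcal A\neq\mathcal Z$ occurs for a set of $(U,V)$ of positive measure.

Let $\mathcal V\subseteq\mathbb C^{\mathcal A}$ be the Zariski closure of the restrictions of the matrices of rank at most $r$. Its dimension is $\operatorname{rk}_r(\mathcal A)$. We have $L_{\mathcal A}+S_{\mathcal A}\in\mathcal V$ for a Zariski dense set of $(U,V)$. Therefore $S_{\mathcal A}$ belongs to

$$\mathcal W=\{w:\ \mathcal V+w\subseteq\mathcal V\}.$$

This set is Zariski closed and closed under addition. With each $w$ it contains all positive integer multiples of $w$, and hence the line through $w$. So $\mathcal W$ is a linear subspace.

Like $\mathcal V$, the subspace $\mathcal W$ is invariant under invertible scalings of rows and columns. Being closed, it is also invariant under singular scalings, and these can isolate any single entry. Hence $\mathcal W$ contains every coordinate direction in $\mathcal A\setminus\mathcal Z$. It follows that

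$$
\operatorname{rk}_r(\mathcal A)=\operatorname{rk}_r(\mathcal A\cap\mathcal Z)+|\mathcal A\setminus\mathcal Z| .
$$

Choose $e\in\mathcal Z\setminus\mathcal A$. By Lemma 4 and the equality $|\mathcal Z\setminus\mathcal A|=|\mathcal A\setminus\mathcal Z|$,

$$
d_r=\operatorname{rk}_r(\mathcal Z\setminus\{e\})\le\operatorname{rk}_r(\mathcal A\cap\mathcal Z)+|\mathcal Z\setminus\mathcal A|-1=\operatorname{rk}_r(\mathcal A)-1<d_r .
$$

This is a contradiction. ∎

## 4 The Spectrum of the Sampled Jacobian

In this section, we show that $J_\Omega$ is well conditioned apart from a vanishing fraction of its spectrum. The leverage scores of the rows of $J_\Omega$ sum to at most $d_r$. We show that their regularized versions are nearly equal, so that above the parameter count almost all of them stay away from one.

**Proposition 6.** *Fix $\varepsilon\in(0,1)$. Let $r/\log n\to\infty$ and $r\le(1-\varepsilon)n$, and let $U,V$ be standard Gaussian and independent of $\Omega$. Suppose that $|pN-d_r|\ge\varepsilon d_r$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $J_\Omega^\top J_\Omega$, and put $t=r^{-1/8}$. Then w.h.p.*

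$$
\sum_{i\le\min\{|\Omega|,d_r\}}\frac1{\nu_i+t}\le Cd_r. \tag{4}
$$

*Proof.* For an entry $e$, define

$$
h_e=a_e^\top\big(J_{\Omega\setminus e}^\top J_{\Omega\setminus e}+tI\big)^{-1}a_e,\qquad \phi_e=\frac1{1+h_e}.
$$

Neither quantity depends on whether $e\in\Omega$. By symmetry, $\bar\phi=\mathbb E\phi_e$ does not depend on $e$. Since $h_e\le\|a_e\|^2/t$ and $r\|a_e\|^2\sim\chi^2_{2r}$, Jensen's inequality gives $\bar\phi\ge t/3$.

*Step 1: Concentration of $\phi_e$.* Fix $\Omega$, and put $\mathcal A=\Omega\cup\{e\}$ and $K=t(J_{\mathcal A}J_{\mathcal A}^\top+tI)^{-1}$. Then $0\prec K\preceq I$, and $K_{ee}=\phi_e$ by the Woodbury identity. Differentiating and using $\|KJ_{\mathcal A}\|\le\sqrt t/2$ gives $\|dK\|\le t^{-1/2}\|dJ\|$. Every entry of $K$ is thus a $(tr)^{-1/2}$-Lipschitz function of $(U,V)$. By the Poincaré inequality, its variance is at most $1/(tr)$.

By (2), changing the sign of one $u_i$ or one $v_j$ conjugates $K$ by a diagonal sign matrix. For $f\ne e$, some such change reverses the sign of $K_{ef}$. Hence $K_{ef}$ has mean zero, and

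$$
\mathbb E_{U,V}K_{ef}^2\le\frac1{tr}\quad(f\neq e),\qquad\qquad\sum_{f\in\mathcal A}K_{ef}^2\le1. \tag{5}
$$

Let $g(\Omega)=\mathbb E_{U,V}\phi_e$. Deleting $f\in\Omega\setminus\{e\}$ decreases $\phi_e$ by $K_{ef}^2/K_{ff}$, which is at most one. Also $1/K_{ff}\le1+\|a_f\|^2/t$ and $\mathbb P(\|a_f\|^2>8)\le e^{-r}$. Therefore

$$
0\le g(\Omega)-g(\Omega\setminus f)\le\frac9t\,\mathbb E_{U,V}K_{ef}^2+e^{-r}.
$$

The Efron–Stein inequality and (5) yield

$$
\operatorname{Var}g\le\mathbb E\sum_{f\in\Omega}\big(g(\Omega)-g(\Omega\setminus f)\big)^2\le\frac{162}{t^3r}+2Ne^{-2r}.
$$

Adding the conditional variance and using $r/\log n\to\infty$, we obtain

$$\operatorname{Var}\phi_e\le Ct^5. \tag{6}$$

*Step 2: A bound in terms of $\bar\phi$.* By (6), $\mathbb P(\phi_e<\bar\phi/2)\le Ct^3$. The Cauchy–Schwarz inequality then gives $\mathbb E[h_e\mathbb 1\{\phi_e<\bar\phi/2\}]\le C\sqrt t$. On the complementary event, $h_e\le2/\bar\phi$. Hence $\sum_eh_e\le3N/\bar\phi$ w.h.p.

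Let $R=(J_\Omega^\top J_\Omega+tI)^{-1}$ and $\Theta=\sum_{i\le d_r}(\nu_i+t)^{-1}$. The number $\Theta$ is the trace of $R$ on the row space of $J$. By (F1), w.h.p. $J^\top J\succeq(cn/r)I$ on that space. Thus w.h.p.

$$
\Theta\le\frac r{cn}\sum_ea_e^\top Ra_e\le\frac r{cn}\sum_eh_e\le\frac{Cd_r}{\bar\phi}. \tag{7}
$$

*Step 3: The conservation law.* By the Sherman–Morrison formula,

$$
\sum_{e\in\Omega}(1-\phi_e)=\sum_i\frac{\nu_i}{\nu_i+t}=d_r-t\Theta. \tag{8}
$$

Suppose that $pN\ge(1+\varepsilon)d_r$. Taking expectations in (8) gives $pN(1-\bar\phi)\le d_r$. Hence $\bar\phi\ge\varepsilon/2$, and (7) proves (4).

Suppose instead that $pN\le(1-\varepsilon)d_r$. Then (8) gives $t\Theta\ge d_r-|\Omega|\ge\varepsilon d_r/2$ w.h.p., so (7) forces $\bar\phi\le Ct$. When $|\Omega|\le d_r$, the left side of (4) equals $t^{-1}\sum_{e\in\Omega}\phi_e$. By (6), $\mathbb E\sum_{e\in\Omega}|\phi_e-\bar\phi|=o(td_r)$, and (4) follows. ∎

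## 5 Exact Recovery

Proposition 6 shows that $\Omega$ is nearly spanning. In this section, we remove the remaining deficiency and prove Theorem 1. We need the following deterministic fact, whose proof is in Appendix A.

**Lemma 7.** *Let $q=n-r$. Suppose that $\mathcal A$ has at most $b$ entries in each row and column, and that $|\mathcal A|<q(q-2b)$. Then, for almost every $(U,V)$, no nonzero matrix in $T(U,V)$ is supported on $\mathcal A$.*

**Proposition 8.** *Fix $\varepsilon\in(0,1)$. If $r/\log n\to\infty$, $r\le(1-\varepsilon)n$ and $pN\ge(1+\varepsilon)d_r$, then $\Omega$ is $r$-spanning w.h.p.*

*Proof.* By monotonicity we may assume that $pN=(1+\varepsilon)d_r$. Let

$$\mathcal U(\Omega)=\{e:\operatorname{rk}_r(\Omega\cup\{e\})>\operatorname{rk}_r(\Omega)\}.$$

For generic $(U,V)$, this is the union of the supports of the tangent matrices that vanish on $\Omega$. In particular, it shrinks as $\Omega$ grows.

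Let $\Omega_x$ be a random set with sampling probability $x$, and put $f(x)=\mathbb E\operatorname{rk}_r(\Omega_x)$. Then

$$
f'(x)=\sum_e\mathbb E\big[\operatorname{rk}_r(\Omega_x\cup e)-\operatorname{rk}_r(\Omega_x\setminus e)\big]\ge\mathbb E|\mathcal U(\Omega_x)| .
$$

Let $p_0=(1+\varepsilon/2)d_r/N$. Each zero eigenvalue contributes $1/t$ to (4), so $d_r-f(p_0)=o(d_r)$. Integrating from $p_0$ to $p$ gives $(p-p_0)\,\mathbb E|\mathcal U(\Omega)|=o(d_r)$. Hence $|\mathcal U(\Omega)|=o(N)$ w.h.p.

Two more properties hold w.h.p.

1. Every row and column contains at least $r+\varepsilon pn/3$ clean entries. This follows from Chernoff's inequality, since $r\le(1-\varepsilon/2)pn$.
2. For $1\le w\le\varepsilon n/20$, no $w\times w$ submatrix contains $\varepsilon pnw/3$ clean entries. Indeed, the failure probability is at most $\sum_w\big[n^2\,(9w/\varepsilon n)^{\varepsilon pn/3}\big]^w=o(1)$.

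Fix such an $\Omega$ and generic $(U,V)$. Let $\Delta\in T(U,V)$ vanish on $\Omega$. Only $o(n)$ rows and columns contain more than $(n-r)/8$ entries of $\mathcal U(\Omega)$. Delete them, together with $o(n)$ further lines to leave a square submatrix. Lemma 7, applied in that submatrix, shows that $\Delta$ vanishes there. Enlarge it to a maximal submatrix $\mathcal I\times\mathcal J$ on which $\Delta$ vanishes.

Let $x$ be supported on $\mathcal I$ with $U^\top x=0$. The vector $\Delta^\top x$ lies in the column space of $V$ and vanishes on $\mathcal J$. Any $r$ rows of $V$ are independent, so $\Delta^\top x=0$. Consequently every column of $\Delta$, restricted to $\mathcal I$, lies in the column space of $U_{\mathcal I}$. Such a restriction is zero if it has $r$ zero entries.

By maximality, each column outside $\mathcal J$ therefore has fewer than $r$ clean entries in $\mathcal I$. By Property 1, it has at least $\varepsilon pn/3$ clean entries outside $\mathcal I$. The same holds for rows. If $w=\max\{n-|\mathcal I|,n-|\mathcal J|\}$ were positive, this would contradict Property 2. Thus $\Delta=0$. ∎

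*Proof of Theorem 1.* For (a), apply Proposition 8 with $r+1$ and $\varepsilon/2$, noting that $d_{r+1}\le(1+1/r)d_r$. The zero set of $S$ contains $\Omega$, so it is $(r+1)$-spanning w.h.p. Now condition on $(\Omega,S)$ and apply Proposition 3.

For (b), the zero set of $S$ has fewer than $d_r$ entries. Near a generic $L$, restriction to this set is a map of constant rank less than $d_r$ on the $d_r$-dimensional manifold of rank-$r$ matrices. Its level set through $L$ has positive dimension. Every $X$ in that level set gives a feasible pair $(X,D-X)$ with objective value zero. ∎

## 6 Recovery Under Noise

In this section, we prove Theorem 2. Algebraic uniqueness alone gives no control over how errors grow with $n$. We therefore replace dimensions by covering numbers and track their exponents exactly, allowing only losses of the form $C^N$.

### 6.1 Densities and Nets

**Lemma 9.** *Let $U,V$ be standard Gaussian, let $r/n\to\rho\in(0,1)$, and fix $p\ne\rho(2-\rho)$. There are events $\mathsf E_{\mathcal B}$, indexed by sets of entries and depending only on $(U,V)$, with the following properties.*

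*(i) On $\mathsf E_{\mathcal B}$ we have $\|L\|_F\le2n$. For every measurable $\mathcal O\subseteq\mathbb R^{\mathcal B}$,*
$$\mathbb P(\mathsf E_{\mathcal B},\ L_{\mathcal B}\in\mathcal O)\le C^N\operatorname{vol}(\mathcal O).$$

*(ii) W.h.p., $\mathsf E_{\mathcal B}$ holds for some $\mathcal B\subseteq\Omega$ with $|\mathcal B|\ge\min\{|\Omega|,d_r\}-Cn^{15/8}$.*

*Proof.* Let $\mathsf E_{\mathcal B}$ be the event that $\|L\|_F\le2n$ and that some $|\mathcal B|\times|\mathcal B|$ minor of $J_{\mathcal B}$ has absolute value at least $C_*^{-N}$, where $C_*$ is a large constant.

For (i), choose the columns of the minor in at most $4^N$ ways, and condition on all the other entries of $(U,V)$. The map from the chosen variables to $L_{\mathcal B}$ has degree at most two. By Bézout's theorem, each point has at most $2^N$ nonsingular preimages. The Gaussian density is at most one, so the change of variables formula bounds the probability by $(2C_*)^N\operatorname{vol}(\mathcal O)$.

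For (ii), let $q$ be the number of eigenvalues $\nu_i\ge t$. By (4), $q\ge\min\{|\Omega|,d_r\}-Ctd_r$. Since $x\le e^x$,

$$
\prod_{i\le q}\nu_i^{-1}\le\exp\Big(\sum_{i\le q}\frac2{\nu_i+t}\Big)\le C^N .
$$

By the Cauchy–Binet formula, the squares of the $q\times q$ minors of $J_\Omega$ sum to at least $\nu_1\cdots\nu_q$. There are at most $8^N$ such minors, so one of them is large enough. Finally, $\|L\|_F^2/N\to1$ in probability. ∎

Suppose that $|\mathcal B|\ge d_r-Cn^{15/8}$ and $\delta\in[\exp(-n^{1/8}),1]$. Then $\delta^{|\mathcal B|}\le C^N\delta^{d_r}$. For every fixed matrix $M$ and set $\mathcal F$, Lemma 9 and (F5) give

$$
\mathbb P\big(\mathsf E_{\mathcal B},\ \|(L-M)_{\mathcal B\setminus\mathcal F}\|_F\le4\delta n\big)\le C^N\delta^{\,d_r-|\mathcal B\cap\mathcal F|}. \tag{9}
$$

We also need a net with the matching exponent. For fixed $\beta\ge1$, the matrices of rank at most $r$ and Frobenius norm at most $\beta n$ contain a Frobenius $\delta n$-net of size at most

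$$C^N\delta^{-d_r}. \tag{10}$$

To see this, use (F3) to approximate the column projector to within $\delta/(2\beta)$. For each resulting projector, cover a ball in the $rn$-dimensional space of matrices whose columns lie in its range. The total exponent is $r(n-r)+rn=d_r$.

### 6.2 Global Stability

Call $(X,Y)$ *admissible* if

$$
\operatorname{Rank}(X)\le r,\qquad\|X\|_F\le\beta n,\qquad\|Y\|_0\le\|S\|_0,\qquad\|L+S-X-Y\|_F\le\delta n .
$$

**Proposition 10.** *Assume the setting of Theorem 2(a), and fix $\eta\in(0,1)$ and $\beta\ge1$. There are constants $C,\delta_0>0$ such that the following holds for $\delta\in[\exp(-n^{1/8}),\delta_0]$. W.h.p., every admissible pair satisfies $|X_{ij}-L_{ij}|\le C\delta$ on all but $\eta N$ entries.*

*Proof.* Fix an integer $m$ with $p(1-1/m)>\rho(2-\rho)$. Let $\ell=\lfloor\gamma n\rfloor$ and $r'=r+8\ell$. We take $\gamma\in(0,\rho)$ so small that $\rho'=\rho+8\gamma$ satisfies $\rho'<1$ and $\rho'(2-\rho')<p$. Step 4 imposes one more upper bound on $\gamma$, which depends only on $p$ and $\eta$. We choose $\delta_0$ after all the other constants.

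*Step 1: Few clean entries are declared outliers.* For an admissible pair, define

$$\mathcal F=\Omega\cap\operatorname{supp}Y,\qquad \mathcal F'=\Omega^c\setminus\operatorname{supp}Y .$$

The cardinality constraint gives $|\mathcal F'|\ge|\mathcal F|$. A nearest point $X_0$ to $X$ in the net (10) satisfies

$$
\|(L-X_0)_{\Omega\setminus\mathcal F}\|_F\le2\delta n,\qquad\|(L+S-X_0)_{\mathcal F'}\|_F\le2\delta n. \tag{11}
$$

Assign each clean entry independently to one of $m$ equally likely classes. By Lemma 9, w.h.p. the complement in $\Omega$ of each class contains a set $\mathcal B$ with $|\mathcal B|\ge d_r-Cn^{15/8}$ for which $\mathsf E_{\mathcal B}$ holds. For every $\mathcal F$, one of these sets satisfies $|\mathcal B\cap\mathcal F|\le(1-1/m)|\mathcal F|$.

Condition on $\Omega$, and fix such $\mathcal B,\mathcal F,\mathcal F'$. Given $L$ and $X_0$, the second inequality in (11) has probability at most $C^N\delta^{|\mathcal F|}$, by the bounded outlier density and (F5). By (9) and (10), the probability that $\mathsf E_{\mathcal B}$ holds and some net point satisfies (11) is at most

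$$
C^N\,\delta^{-d_r}\,\delta^{\,d_r-(1-1/m)|\mathcal F|}\,\delta^{|\mathcal F|}=C^N\delta^{|\mathcal F|/m}.
$$

There are at most $8^N$ triples of sets. Hence, for a large constant $C_0$, w.h.p. every admissible pair satisfies

$$\delta^{-|\mathcal F|}\le C_0^N. \tag{12}$$

*Step 2: A short list at rank $r'$.* We generate $L$ from a matrix of higher rank. Let $\bar U,\bar V\in\mathbb R^{n\times r'}$ and $W\in\mathbb R^{r'\times8\ell}$ have independent $N(0,1/n)$ entries. By (F1), all three have spectral norm at most $3$ w.h.p. Put $\omega=n/\sqrt r$ and

$$
L'=\omega\bar U\bar V^\top,\qquad G=\omega\bar UW(W^\top W)^{-1}W^\top\bar V^\top,\qquad L=L'-G .
$$

By rotational invariance, $L$ has the required law. Up to a bounded scale factor, $L'$ follows our model at rank $r'$. Thus Lemma 9 and (9) apply to $L'$.

For an admissible pair, $X+G$ has rank at most $r'$ and Frobenius norm at most $Cn$. Take the net (10) for such matrices. Let $\mathcal L$ consist of the net points $X_0$ for which

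$$\|(X_0-L')_{\Omega\setminus\mathcal F}\|_F\le2\delta n\quad\text{for some $\mathcal F$ obeying (12)}.$$

Since $(X+G)-L'=X-L$, each $X+G$ is within $\delta n$ of a member of $\mathcal L$. The list $\mathcal L$ does not depend on $W$.

Sum (9) over $\mathcal B$, $\mathcal F$ and the net. On the event of Lemma 9(ii), the expected size of $\mathcal L$ is at most $C^N\delta^{-d_{r'}}\delta^{d_{r'}}C_0^N$. By Markov's inequality, w.h.p.

$$|\mathcal L|\le C^N. \tag{13}$$

We also claim that, for a small constant $c_1>0$ and $\delta\le c_1$, w.h.p.

$$s_{r'-\ell}(X_0)\ge c_1\omega\quad\text{for all }X_0\in\mathcal L. \tag{14}$$

If (14) fails, some $X_0\in\mathcal L$ is within $c_1\omega\sqrt\ell\le c_1n$ of a matrix of rank at most $r'-\ell$ and no larger norm. On $\Omega\setminus\mathcal F$, the matrix $L'$ is then within $4c_1n$ of a point in a $c_1n$-net for that rank. Apply (9) and (10) with $c_1$ in place of $\delta$, noting that $c_1^{-|\mathcal F|}\le C_0^N$. On the event of Lemma 9(ii), the probability is at most

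$$C^Nc_1^{\,d_{r'}-d_{r'-\ell}}\le C^Nc_1^{\ell^2},$$

where $C$ does not depend on $c_1$. This tends to zero when $c_1$ is small.

*Step 3: The error is nearly of rank $3\ell$.* Condition on $\bar U,\bar V,\Omega$ satisfying the bounds above. Fix $X_0\in\mathcal L$, and put $\bar X=X_0/\omega$ and $\bar\Delta=\bar X-\bar U\bar V^\top$. Suppose that

$$s_{3\ell}(\bar\Delta)\ge\kappa\delta, \tag{15}$$

where $\kappa$ is a large constant and $\kappa\delta\le1$. We bound the probability, over $W$, of the event

$$
\mathsf A=\{\|W\|\le3,\ \text{and $X_0-G$ is within Frobenius distance $\delta n$ of a matrix of rank at most $r$}\}.
$$

Consider the fixed matrix

$$
M=\begin{pmatrix}\bar X&\bar U\\ \bar V^\top&I\end{pmatrix}
=\begin{pmatrix}I&\bar U\\0&I\end{pmatrix}\begin{pmatrix}\bar\Delta&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\ \bar V^\top&I\end{pmatrix}.
$$

The inverses of the outer factors have norm at most $4$, so (15) gives $s_{r'+3\ell}(M)\ge\kappa\delta/16$.

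Express the first $n$ rows and columns of $M$ in the singular bases of $\bar X$. Let $\Sigma$ be the leading diagonal block of order $r'-\ell$. By (14), $\Sigma\succeq c_1I$. Let $Q$ be the Schur complement of $\Sigma$ in $M$. After padding with zeros, $Q$ differs from $M$ by a matrix of rank $r'-\ell$. Hence

$$s_{4\ell}(Q)\ge\kappa\delta/16. \tag{16}$$

Now consider the compression

$$
M_W=\operatorname{diag}(I,W)^\top M\operatorname{diag}(I,W)=\begin{pmatrix}\bar X&\bar UW\\W^\top\bar V^\top&W^\top W\end{pmatrix}.
$$

The Schur complement of $W^\top W$ in $M_W$ is $(X_0-G)/\omega$. On $\mathsf A$, the matrix $M_W$ is therefore within Frobenius distance $\delta\sqrt n$ of rank $r+8\ell=r'$. This gives $s_{r'+\ell}(M_W)\le\delta\sqrt{n/\ell}$.

The Schur complement of $\Sigma$ in $M_W$ is $Q_W=\operatorname{diag}(I,W)^\top Q\operatorname{diag}(I,W)$. Because $\bar X$ is diagonal in our bases, the blocks adjacent to $\Sigma$ have norm at most $9$. Block elimination thus transforms $M_W$ into $\operatorname{diag}(\Sigma,Q_W)$ using two factors of norm at most $1+9/c_1$. Consequently

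$$
\min\{c_1,s_{2\ell}(Q_W)\}\le(1+9/c_1)^2\,\delta\sqrt{n/\ell}\le C_1\delta .
$$

For $\delta<c_1/C_1$, the event $\mathsf A$ therefore implies $s_{2\ell}(Q_W)\le C_1\delta$.

Split $W=(W_1,W_2)$ into two blocks of $4\ell$ columns. Let $\Gamma_1,\Gamma_2$ be new independent $(n-r'+\ell)\times4\ell$ matrices with $N(0,1/n)$ entries, and put $H_i=\binom{\Gamma_i}{W_i}$. With probability at least $1/2$, both $\Gamma_i$ have norm at most $3$. In that case $H_2^\top QH_1$ is obtained from $Q_W$ by multiplying on each side by a matrix of norm at most $4$. Hence

$$\mathbb P(\mathsf A)\le2\,\mathbb P\big(s_{2\ell}(H_2^\top QH_1)\le16C_1\delta\big).$$

The matrices $H_1,H_2$ are independent and Gaussian. Project $H_1$ onto the top $4\ell$ right singular vectors of $Q$. By (F2), $s_{3\ell}(QH_1)>x\,s_{4\ell}(Q)$ except with probability $(Cx)^{\ell^2}$.

Next, condition on $H_1$ and project $3\ell$ columns of $H_2$ onto the top $3\ell$ left singular vectors of $QH_1$. Again by (F2), $s_{2\ell}(H_2^\top QH_1)>x\,s_{3\ell}(QH_1)$ except with probability $(Cx)^{\ell^2}$. Taking $x^2=256C_1/\kappa$ and using (16), we obtain

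$$\mathbb P(\mathsf A)\le4\,(C/\sqrt\kappa)^{\ell^2},$$

where $C$ does not depend on $\kappa$.

Since $\ell^2\ge cN$, a large constant $\kappa$ permits a union bound over the list (13). Thus w.h.p. no list member satisfies both (15) and $\mathsf A$. For an admissible pair, the list member nearest to $X+G$ satisfies $\mathsf A$, so it violates (15). We conclude that w.h.p. every admissible pair has a decomposition

$$
X-L=\Delta_1+\Delta_2,\qquad\operatorname{Rank}(\Delta_1)\le3\ell,\qquad\|\Delta_2\|_F\le C_2\delta n. \tag{17}
$$

*Step 4: A matrix of small rank cannot avoid $\Omega$.* Consider all sets of the form $\mathcal H=\{(i,j):|\Delta_{ij}|>1\}$ with $\operatorname{Rank}(\Delta)\le3\ell$. By (F4), there are at most $(Cn/\ell)^{6\ell n}$ of them, with $C$ absolute. If $|\mathcal H|\ge\eta N/2$, Chernoff's inequality gives $|\mathcal H\cap\Omega|\ge p\eta N/4$ except with probability $e^{-p\eta N/16}$. For small $\gamma$, this holds w.h.p. for all such sets at once.

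Put $\tau=4(C_2+1)\delta/\sqrt{p\eta}$ and $\mathcal H=\{(i,j):|(\Delta_1)_{ij}|>\tau\}$. By admissibility and (17), $\|(\Delta_1)_{\Omega\setminus\mathcal F}\|_F\le(C_2+1)\delta n$. By (12), $|\mathcal F|\le p\eta N/16$ when $\delta_0$ is small. Therefore

$$|\mathcal H\cap\Omega|\le|\mathcal F|+p\eta N/16\le p\eta N/8,$$

which forces $|\mathcal H|<\eta N/2$. Also, at most $\eta N/2$ entries of $\Delta_2$ exceed $\tau$ in absolute value. Thus $|X_{ij}-L_{ij}|\le2\tau$ on all but $\eta N$ entries. ∎

### 6.3 The Regularized Formulation

*Proof of Theorem 2(a).* W.h.p. we have

$$\|S\|_F^2\le CN,\qquad\|L\|_F^2=(1+o(1))N,\qquad\sum_{ij}L_{ij}^4\le CN .$$

The first bound is the law of large numbers. The other two follow from Chebyshev's inequality, since the rows of $L$ are independent Gaussian vectors given $V$.

Let $a\ge1$, and compare an optimal $(X,Y)$ with the feasible pair $(L,S)$. This gives

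$$
\|X\|_F^2\le\|L\|_F^2+CN/a,\qquad\|L+S-X-Y\|_F\le C\sqrt a\,\sigma n,
$$

with $C\ge1$ independent of $a$. So $(X,Y)$ is admissible with $\delta=C\sqrt a\,\sigma$ and with $\beta$ independent of $a$. Apply Proposition 10 with a parameter $\eta'\le\eta$. It gives $|X_{ij}-L_{ij}|\le C'\sigma$ outside a set $\mathcal H$ of at most $\eta'N$ entries, where $C'$ depends on $a$ and $\eta'$. This proves the first claim.

By the Cauchy–Schwarz inequality, $\|L_{\mathcal H}\|_F^2\le C\sqrt{\eta'}\,N$. Splitting the inner product over $\mathcal H$ and its complement gives

$$
\|X-L\|_F^2=\|X\|_F^2-\|L\|_F^2-2\langle L,X-L\rangle\le CN\big(a^{-1}+\eta'^{1/4}+C'\sigma\big).
$$

Choose $a$ large and $\eta'$ small, and then choose $\sigma_0$ small. This proves the second claim. ∎

**Remark 11.** The penalty on $X$ is what confines optimal solutions to a set covered by (10). Without it, an optimal solution need not even exist (Tanner et al., 2019).

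### 6.4 Impossibility Above the Threshold

*Proof of Theorem 2(b).* Choose $p^+$ with $p<p^+<\rho(2-\rho)$, and put $c_0=(p^+-p)/4$. Add independent random entries to $\Omega$ to obtain a set $\Omega^+$ with sampling probability $p^+$. By Lemma 9, w.h.p. $\mathsf E_{\mathcal B}$ holds for some $\mathcal B\subseteq\Omega^+$ with

$$|\Omega\setminus\mathcal B|\le Cn^{15/8},\qquad|\mathcal B\setminus\Omega|\ge3c_0N .$$

Also $\|D\|_F\le Cn$ w.h.p. Fix $\Omega$, such a set $\mathcal B$, and any internal randomness of the estimator.

On $\mathsf E_{\mathcal B}$, the vector $(D,L_{\mathcal B\setminus\Omega})$ has density at most $C^N$. Indeed, $L_{\mathcal B}$ has density at most $C^N$ there, and adding noise on $\mathcal B\cap\Omega$ preserves this bound. Given $(U,V)$, the remaining entries of $D$ are independent. The corrupted ones have bounded densities, and those in $\Omega\setminus\mathcal B$ contribute at most $\sigma^{-Cn^{15/8}}\le C^N$.

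Suppose that the estimator is within $c<1/2$ of $L$ on all but $c_0N$ entries. Then at least $2c_0N$ coordinates of $L_{\mathcal B\setminus\Omega}$ lie in intervals of length $2c$ determined by $D$. There are at most $2^N$ choices of these coordinates. The other coordinates, and $D$ itself, lie in balls of radius $Cn$.

By (F5) and Fubini's theorem, the probability of all this is at most $C^N(2c)^{2c_0N}$. Summing over $\mathcal B$ and choosing $c\le c_0$ small completes the proof. ∎

## 7 Conclusion

For randomly located outliers, the exact SLR formulation succeeds up to the limit set by parameter counting. At proportional rank, with Gaussian factors and outliers of bounded density and finite variance, its regularized form is stable up to the same limit. No estimator is stable beyond it.

Several questions remain open. Our noisy guarantee is linear in $\sigma$ on most entries, but we have not proved a mean-square bound of order $\sigma^2$. Arbitrary outlier values are covered only without noise. Finally, we do not determine how much of the recovery region is accessible in polynomial time. Evidence from the related regression problem suggests that a gap may remain (Diakonikolas et al., 2025; Compton and Schramm, 2026).

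## Appendix A. Proof of Lemma 7

The orthogonal complements of the column spaces of Gaussian $U,V$ are uniformly distributed subspaces. We may therefore represent them by generic matrices $A,B\in\mathbb R^{n\times q}$. Suppose that $\Delta\ne0$ is supported on $\mathcal A$ and that $A^\top\Delta B=0$. Put

$$k=\operatorname{Rank}(\Delta),\qquad j_1=\operatorname{Rank}(\Delta B),\qquad j_2=\operatorname{Rank}(A^\top\Delta).$$

Frobenius's rank inequality gives $j_1+j_2\le k$.

We use the following dimension principle twice. If a semialgebraic family of sets is indexed by a set of dimension $m$, and every member has codimension greater than $m$, then the union of the family has measure zero.

First fix $B$. The matrices $\Delta$ supported on $\mathcal A$ with $\operatorname{Rank}(\Delta B)=j_1$ form a set of dimension at most $|\mathcal A|$. For each of them, the equation $A^\top\Delta B=0$ has codimension $j_1q$ in $A$. For generic $A$, it follows that $j_1q\le|\mathcal A|$. The hypothesis then gives $q-j_1>2b$.

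Next let $Z$ consist of $k$ rows of $\Delta$ that form a basis of its row space, so that $\operatorname{Rank}(ZB)=j_1$. The $k\times n$ matrices of rank $k$ with at most $b$ nonzeros per row form a set of dimension at most $kb$. For each such $Z$, the map $B\mapsto ZB$ is onto. The condition $\operatorname{Rank}(ZB)\le j_1$ therefore has codimension $(k-j_1)(q-j_1)$ in $B$. For generic $B$, we obtain

$$(k-j_1)(q-j_1)\le kb .$$

Since $q-j_1>2b$, this implies $j_1>k/2$. Exchanging rows and columns gives $j_2>k/2$, which contradicts $j_1+j_2\le k$. ∎
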